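# Descent on the Bellman residual can be as slow as enumerating all policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an exponential lower bound for every descent method applied to the constrained Bellman residual formulation of a discounted Markov decision process. On a routing network with $k$ binary decisions, any such method must pass near all $2^k$ deterministic policies, although its initial policy is wrong in only one state. We also determine, up to logarithmic factors, how many steps the best descent method needs in terms of the numbers of states and actions and the horizon, and we discuss function approximation and deterministic routing.

## 1 Introduction

Fix a Markov decision process (MDP) with $n$ states, at most $q$ actions per state, rewards $r(s,a)$, transition probabilities $p(s'|s,a)$ and discount factor $\beta\in(0,1)$. Its horizon is $H=1/(1-\beta)$. The goal is a policy $\pi^*$ that attains, in every state,

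$$
v^*(s)=\max_\pi v^\pi(s),\qquad v^\pi(s)=E_\pi\Big[\sum_{t\ge0}\beta^t r(s_t,a_t)\,\Big|\,s_0=s\Big].
$$

Prashanth, Prasad, Bhatnagar and Chandra [1] express this goal as the minimization of a Bellman residual $J(v,\pi)$ under linear constraints. They derive their actor from a descent direction for $J$. We ask how efficient this approach can become when both the value and the policy are updated by descent, with the best possible directions and step-sizes.

A descent route to the optimum always exists, but the shortest one can be exponentially long. On a network with $2k+2$ states, every descent method needs at least $2^{k-1}$ steps, even if it knows the solution in advance. The same bound holds for policy iteration with a line search on the Bellman residual, which is the method of Filar and Tolwinski [4]. Without the line search, policy iteration solves this network in at most $k$ iterations. More generally, for $n\ge\log_2H$, the best descent method takes

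$$
n\sqrt{H\min(q,H)}
$$

steps in the worst case, up to logarithmic factors.

The program in [1] is the one-player case of a program for stochastic games [2]. A related bilinear program is NP-hard under value function approximation [3], and the geometry and convergence of residual minimization are studied in [5]. Exponential lower bounds are known for particular algorithms, such as variants of policy iteration (cf. [6], [7] and [8]) and complementary pivoting for discounted games [9]. Bounds for whole classes of methods are known for log-barrier path following in linear programming [10] and for the active-set method, under any pivot rule, in convex quadratic maximization [11]. These last two results are the closest to ours. Our bound holds on MDPs and allows arbitrary descent directions, including those through the interior. We know of no earlier bound of this kind for the Bellman residual.

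Several ingredients are borrowed. The network resembles that of Melekopoglou and Condon [6], and exponentially many breakpoints are classical in parametric linear programming [12]. Counting the segments of any curve in a thin region is the strategy of [10], and counting oscillations of an iterated tent map appears in [13]. Our upper bound combines the square-root rate for approximating a convex function by tangents [14] with a charging of scales to actions in the spirit of [15].

## 2 The Bellman Residual Program

For $v\in\mathbb R^n$ and a randomized stationary policy $\pi$, set

$$
Q_v(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)v(s'),\qquad g_v(s,a)=Q_v(s,a)-v(s),
$$

$$
T_\pi v(s)=\sum_a\pi(s,a)Q_v(s,a),\qquad Tv(s)=\max_aQ_v(s,a).
$$

We write $P_\pi$ for the transition matrix of $\pi$, and call $\pi$ *greedy* for $v$ if $T_\pi v=Tv$. The program of [1] is

$$
\min_{v,\pi}\ J(v,\pi):=\sum_s\big(v-T_\pi v\big)(s)\qquad\text{subject to }g_v(s,a)\le0\text{ for all }s,a. \tag{1}
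$$

Its feasible set is a convex polyhedron, on which every term of $J$ is non-negative. Its global minima are the pairs $(v^*,\pi^*)$, where $J=0$.

To cover infeasible iterates as well, we use the residual

$$
R(v,\pi)=\max_s\max\big\{(v-T_\pi v)(s),\ (Tv-v)(s)\big\}.
$$

This function is convex in $v$ and in $\pi$ separately. It is at most $J$ on the feasible set, and it equals $\|v-Tv\|_\infty$ when $\pi$ is greedy.

## 3 Descent Methods

A *descent sequence* with $N$ steps is a sequence of feasible points $y_i=(v_i,\pi_i)$, $0\le i\le N$, such that

$$
\nabla J(y_i)^{\mathsf T}(y_{i+1}-y_i)\le0\qquad\text{and}\qquad J(y_{i+1})\le J(y_i). \tag{2}
$$

There is no restriction on how the steps are computed. Alternating minimization satisfies (2). So do projected gradient, Frank–Wolfe and other feasible-direction methods with a monotone line search.

A *path* is a continuous curve of pairs $(v,\pi)$, feasible or not. It has $N$ *moves* if it can be cut into $N$ pieces, on each of which every probability $\pi(s,a)$ is monotone.

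**Proposition 1.** *In each of the following cases, the points $(v_i,\pi_i)$, $0\le i\le N$, lie on a path with $N$ moves along which $R\le\delta$.*

**(i)** *The points form a descent sequence and $\delta=J(y_0)$. Here the polygon through them is feasible and has $J\le J(y_0)$ throughout.*

**(ii)** *$R(v_i,\pi_i)\le\delta$ and $R(v_{i+1},\pi_i)\le\delta$ for all $i$.*

**(iii)** *For all $i$, the policy $\pi_i$ is greedy for $v_i$, $\|v_i-Tv_i\|_\infty\le\delta$, and $v_{i+1}=v_i+t_i(v^{\pi_i}-v_i)$ with $t_i\in[0,1]$.*

*Proof.* (i) Since $J$ is quadratic, $J(y_i+t(y_{i+1}-y_i))=J(y_i)+t(a+bt)$ for some $a,b$. By (2), $a\le0$ and $a+b\le0$. Hence $a+bt\le0$ on $[0,1]$.

(ii) Go linearly from $(v_i,\pi_i)$ to $(v_{i+1},\pi_i)$, and then to $(v_{i+1},\pi_{i+1})$. This is one move, and $R\le\delta$ on it by separate convexity.

(iii) We have $v_{i+1}-T_{\pi_i}v_{i+1}=(1-t_i)(v_i-Tv_i)$, so (ii) applies. ∎

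Case (ii) describes alternating critic and actor steps that keep the residual bounded. Case (iii) is damped policy iteration.

## 4 The Ladder Network

Let $c_j=(\beta/4)^j$. The *ladder* of height $k$ has states $A_j,B_j$ for $0\le j\le k$.

- The states $A_0$ and $B_0$ are absorbing, with rewards $-(1-\beta)$ and $0$ per step.
- For $j\ge1$, the state $A_j$ is a router with reward $-c_j$. Action $+$ leads to $A_{j-1}$ and action $-$ leads to $B_{j-1}$.
- For $j\ge1$, the state $B_j$ has a single action with reward $0$. It leads to $A_{j-1}$ or $B_{j-1}$ with probability $1/2$ each.

There are $2^k$ deterministic policies. Write $d_j=v(A_j)-v(B_j)$, and let $\tau(x)=2|x|-1$ be the tent map. For every $v$ and $1\le j\le k$,

$$
Tv(A_j)-Tv(B_j)=c_j\,\tau\Big(\frac{d_{j-1}}{c_{j-1}}\Big),\qquad
Q_v(A_j,+)-Q_v(A_j,-)=4c_j\,\frac{d_{j-1}}{c_{j-1}}. \tag{3}
$$

Define the initial value by $v_0(A_0)=1$, $v_0(B_0)=0$ and $v_0=Tv_0$ at all other states. Then $d_j=c_j$ for every $j$, so the greedy policy $\pi_0$ plays $+$ everywhere. The pair $(v_0,\pi_0)$ is feasible, its only non-zero residual is at $A_0$, and

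$$
J(v_0,\pi_0)=R(v_0,\pi_0)=2(1-\beta).
$$

At $v^*$ we have $d_0=-1$ and $d_j=c_j$ for $j\ge1$. Thus $\pi^*$ differs from $\pi_0$ only at $A_1$.

## 5 Complexity Analysis

### Main results

**Theorem 1.** *Let $k\ge3$, $K\ge1$ and $1-\beta\le4^{-k}/(20K)$. Consider any path for the ladder that starts at $(v_0,\pi_0)$ and along which $R\le K\,R(v_0,\pi_0)$.*

**(i)** *If the path reaches $v^*$, then for every deterministic policy $\sigma$ it contains a point at which $\pi$ gives the action of $\sigma$ probability at least $2/3$ in every state.*

**(ii)** *If the path reaches $v^*$, then it needs at least $2^{k-1}$ moves.*

**(iii)** *If the path has fewer than $2^{k-3}$ moves, then every policy on it satisfies $v^*(A_1)-v^\pi(A_1)\ge0.99$, and every feasible point on it has $J>\frac34J(v_0,\pi_0)$.*

By Proposition 1, these bounds apply to every descent sequence. They also apply to damped policy iteration with any line search that does not increase some fixed $\ell_p$ norm of $v-Tv$, since all these norms equal $2(1-\beta)$ at $v_0$. In contrast, undamped policy iteration is optimal at $A_1,\dots,A_j$ after $j$ iterations, by induction on $j$.

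The choice $1-\beta=8^{-k}/20$ gives an instance whose bit size is polynomial in $k$. On it, the lower bound survives even if the residual may grow by a factor of $2^k$.

The next theorem shows that these bounds are of the right order.

**Theorem 2.** **(i)** *Consider any MDP, and let $M$ be its number of deterministic policies. From every feasible point, some descent sequence reaches a global minimum of (1) in at most*

$$
\min\Big\{2M+1,\quad 4nH+3,\quad 4n\sqrt{qH\log(7nH)}+3\Big\}
$$

*steps. Every step after the first decreases $J$ strictly.*

**(ii)** *Let $H\ge1600$, $q\ge2$ and $n\ge\log_2H$. There is an MDP with horizon $H$, at most $n$ states and at most $q$ actions per state, and a feasible point from which every descent sequence needs at least*

$$
\frac{n\sqrt{H\min(q,H)}}{5000\log_2H}
$$

*steps to reach a global minimum.*

In particular, the shortest descent sequence on the ladder has between $M/2$ and $2M+1$ steps. Part (i) is an existence statement, since its construction uses the solutions of auxiliary MDPs.

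Steps 1 and 2 below prove Theorem 1. Steps 3 and 4 prove Theorem 2, with details in the appendix.

### Step 1: Tracking the tent map

When the residual is small, the single number $d_0$ nearly determines all the other differences.

**Lemma 1.** *Suppose (3) holds at $v$ for some positive numbers satisfying $c_j\le c_{j-1}/4$. Suppose that $v-T_\pi v\le\delta$ and $Tv-v\le\delta$ at $A_j$ and $B_j$ for $1\le j\le k$, and that $|d_0-c_0x|\le2\delta$. Then, for $1\le j\le k$,*

$$
\big|Q_v(A_j,+)-Q_v(A_j,-)-4c_j\tau^{j-1}(x)\big|\le4\delta. \tag{4}
$$

*Proof.* Since $T_\pi v\le Tv$, we have $|v-Tv|\le\delta$ at these states. Put $e_j=|d_j/c_j-\tau^j(x)|$. The map $\tau$ is $2$-Lipschitz, so (3) gives $e_j\le2e_{j-1}+2\delta/c_j$.

We have $e_0\le2\delta/c_0$ and $8/c_{j-1}\le2/c_j$, so induction gives $e_j\le4\delta/c_j$. The left side of (4) equals $4c_je_{j-1}$, which is at most $16\delta c_j/c_{j-1}\le4\delta$. ∎

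### Step 2: Enumeration of the policies

For $1\le i\le2^k$, let $\xi_i=1-(2i-1)2^{-k}$. Let $\sigma^i$ be the deterministic policy that plays $\sigma^i_j=\operatorname{sign}\tau^{j-1}(\xi_i)$ at $A_j$.

**Lemma 2.** **(i)** *The $\sigma^i$ are all $2^k$ sign patterns. The last sign $\sigma^i_k$ alternates along $i=1,2,4,6,\dots,2^k$.*

**(ii)** *Under the hypotheses of Lemma 1, if $x=\xi_i$ and $\delta\le c_k/5$, then $\pi(A_j,\sigma^i_j)\ge2/3$ for $1\le j\le k$.*

*Proof.* (i) By induction, $\tau^{j-1}(\xi_i)$ is an odd multiple of $2^{j-1-k}$ in $[-1,1]$ for $j\le k$, and $\tau^k(\xi_i)=0$. The identity $x=\operatorname{sign}(x)(1+\tau(x))/2$ therefore recovers $\xi_i$ from its signs. Hence the $2^k$ patterns are distinct.

The function $\tau^{k-1}$ equals $(-1)^h$ at $1-h2^{2-k}$, for $0\le h\le2^{k-1}$, and is affine between these points. Its sign is thus positive at $\xi_1$ and $(-1)^h$ at $\xi_{2h}$.

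(ii) By (4), the $Q$-value of $\sigma^i_j$ exceeds that of the other action by at least

$$
4c_j2^{j-1-k}-4\delta\ \ge\ 2c_k-4\delta.
$$

On the other hand, $Tv-T_\pi v\le2\delta$ at $A_j$. The other action therefore has probability at most $\delta/(c_k-2\delta)\le1/3$. ∎

### Proof of Theorem 1

Let $\delta=2K(1-\beta)$. Since $\beta^k\ge1-k(1-\beta)\ge1/2$, we have $\delta\le4^{-k}/10\le c_k/5$. Lemma 2(ii) thus applies at every point of the path at which $d_0$ equals some $\xi_i$.

The difference $d_0$ is continuous along the path, starts at $1$, and equals $-1$ at $v^*$. A path that reaches $v^*$ therefore meets every $\xi_i$. This proves (i).

Suppose that $d_0$ reaches $\xi_{2h}$. Its first visits to $\xi_1,\xi_2,\xi_4,\dots,\xi_{2h}$ occur in this order. At these $h+1$ times, $\pi(A_k,+)$ is alternately at least $2/3$ and at most $1/3$. This requires at least $h$ moves. Taking $h=2^{k-1}$ proves (ii).

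For (iii), take $h=2^{k-3}$. The path then has $d_0>\xi_{2h}>1/2$ throughout. At $A_1$ we get $\beta d_0\,\pi(A_1,-)\le2\delta$, and hence

$$
v^*(A_1)-v^\pi(A_1)=\beta\,\pi(A_1,+)\ge\beta-4\delta\ge0.99.
$$

At a feasible point $v(B_0)\ge0$, so the two absorbing states contribute

$$
(1-\beta)\big(1+v(A_0)+v(B_0)\big)\ \ge\ (1-\beta)(1+d_0) \tag{5}
$$

to $J$. This exceeds $\frac34\cdot2(1-\beta)$. ∎

**Remark 1 (Connection to the algorithm of [1]).** The critic in [1] tracks $v^\pi$, which is feasible only when $\pi$ is optimal. That recursion is therefore not a descent method for (1), and we do not bound its running time. Theorem 1 shows that making the critic respect the constraints and descend $J$ would force exponentially many steps, whatever the actor.

**Remark 2 (Irreducibility).** The lower bounds on the number of steps persist under the irreducibility assumption of [1]. Choose $0<\rho<1-\beta$, replace $p$ by $(1-\rho)p+\rho/n$, and replace $\beta$ by $\beta'=\beta/(1-\rho)$. The new $g_v$ equals the old $g_{\tilde v}$, where

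$$
\tilde v=v-\frac{\beta'-\beta}{1-\beta}\Big(\frac1n\sum_sv(s)\Big)\mathbf 1 .
$$

The map $v\mapsto\tilde v$ is linear and invertible, so the two programs are equivalent.

**Remark 3 (The starting point).** Replacing $r$ by $g_{v_0}\le0$ translates the program by $-v_0$. The start is then $v=0$ with the myopic policy, which is where one exact minimization over $\pi$ leads from $v=0$. Some condition on the initial policy is necessary in Theorem 1. From a feasible $v$ and the uniform policy, the route through $(v,\pi^*)$ to $(v^*,\pi^*)$ raises $J$ by a factor of at most $q$.

### Step 3: A short descent sequence

We prove Theorem 2(i). Let $v_0$ now be any feasible value, and put $z=v_0-Tv_0\ge0$. If $z=0$, one step to a greedy policy suffices. Otherwise, rescale rewards and values so that $\sum_sz(s)=1$.

For $u\in[0,1]$, consider the MDP with rewards $r(s,a)+(1-u)z(s)$. Let $w_u$ be its optimal value, and $w_u^\mu$ the value of a deterministic policy $\mu$. Then $w_u-Tw_u=(1-u)z$. Hence $w_u$ is feasible for (1), with $w_0=v_0$ and $w_1=v^*$.

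Set $F(u)=\sum_sw_u(s)$ and $F_\mu(u)=\sum_sw_u^\mu(s)$. Each $F_\mu$ is affine, and $F=\max_\mu F_\mu$. We have $w_u\ge w_u^\mu$ and

$$
w_u-T_\mu w_u=(1-u)z+(I-\beta P_\mu)(w_u-w_u^\mu).
$$

Summing over the states gives

$$
J(w_u,\mu)\le1-u+F(u)-F_\mu(u). \tag{6}
$$

Start with $u_0=0$. Given $u_i<1$, choose $\mu_i$ such that $F=F_{\mu_i}$ on a right neighbourhood of $u_i$, and let

$$
u_{i+1}=\max\{u\le1:\ F(u)-F_{\mu_i}(u)\le u/2\}.
$$

Then $u_{i+1}>u_i$. The following count is proved in Appendix A.

**Lemma 3.** *We have $u_m=1$ for some*

$$
m\le\min\Big\{M,\ \ 2nH+1,\ \ 2n\sqrt{qH\log(7nH)}+1\Big\}.
$$

Adding $h\mathbf 1$ to $v$, with $h\ge0$, preserves feasibility and raises $J$ by $n(1-\beta)h$ for every policy. We use this to store the progress made so far and spend it on later steps.

Fix $0<\eta<\frac12\min_i(u_{i+1}-u_i)$, and put $y_0=(v_0,\mu_0)$. The policy $\mu_0$ is greedy for $v_0$, so $J(y_0)=1$. By (6), we can choose $h_i,h_i'\ge0$ such that

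$$
\begin{aligned}
y_i&=(w_{u_i}+h_i\mathbf 1,\ \mu_i)&&\text{has }J=1-u_i/2-\eta,&&1\le i<m,\\
y_i'&=(w_{u_{i+1}}+h_i'\mathbf 1,\ \mu_i)&&\text{has }J=1-u_{i+1}/2,&&0\le i<m.
\end{aligned}
$$

From the given point, visit $y_0,y_0',y_1,y_1',\dots,y_{m-1}'$ and finally $(v^*,\pi^*)$. The first step does not increase $J$, and every later step decreases it strictly. In each step, either the policy is fixed or $v$ changes by a multiple of $\mathbf 1$. Thus $J$ is affine along each step, and (2) holds. There are $2m+1$ steps. ∎

### Step 4: A matching lower bound

In Step 3, the error tolerated at $u$ is proportional to the progress $u$ already made. Theorem 2(ii) forces the same restriction on every descent sequence. We replace the costs $c_j$ by costs proportional to $u$, so that one ladder works at every scale. Its two bottom states get $q$ actions each, which make it enumerate its policies on $2q-1$ successive scales. Different ladders are assigned different scales. Appendix B gives the proof. Unlike Theorem 1, this argument uses the fact that $J$ never exceeds its initial value.

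## 6 Extension to Function Approximation

By Theorem 2(i), every feasible point of (1) is joined to a global minimum within its own sublevel set. On the ladder, this fails for Boltzmann policies with fewer parameters than routers, whatever the features.

**Corollary 1.** *Consider the ladder with policies $\pi^\theta(s,a)\propto e^{\theta^{\mathsf T}\phi(s,a)}$, where $\theta$ has dimension less than $k$. Every path of pairs $(v,\pi^\theta)$ from $v=v_0$ to $v=v^*$ contains a point with $R>(\beta/4)^k/5$.*

*Proof.* The vectors of log-odds at $A_1,\dots,A_k$ lie in a proper linear subspace of $\mathbb R^k$, so they are orthogonal to some $\lambda\ne0$. Choose signs $\sigma_j$ with $\sigma_j\lambda_j=|\lambda_j|$. No vector in the subspace has these signs strictly. By Lemma 2, a path with $R\le c_k/5$ would produce such a vector. ∎

The obstruction is present even when both endpoints can be represented. Two value features span $v_0$ and $v^*$, and two policy features approximate $\pi_0$ and $\pi^*$ arbitrarily well. As $\beta\to1$, the initial residual $2(1-\beta)$ tends to zero, while the bound on the barrier tends to $4^{-k}/5$.

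## 7 Routing over Deterministic Links

The random transitions at the states $B_j$ are necessary for an exponential bound.

**Theorem 3.** *If all transitions are deterministic, then from every feasible point some descent sequence reaches a global minimum in at most $2n(n^2+1)$ steps, for every $\beta$.*

*Proof.* We remove the residual $z=v-Tv$ one state at a time. Fix $s$. For $y\in\mathbb R$, let $w^y$ solve $w(s)=y$ and $w=z+Tw$ at all other states. This is the optimal value for the rewards $r+z$ when $s$ is made terminal with payoff $y$. In particular, $w^{v(s)}=v$.

Under a deterministic policy, a trajectory either reaches $s$ within $n-1$ steps or never does. Each coordinate of $Tw^y$ is therefore a convex piecewise affine function of $y$, with slopes in $\{0,\beta,\dots,\beta^n\}$. Together these functions have at most $n^2$ breakpoints. Between breakpoints, both $w^y$ and $Tw^y$ are affine, so a policy that is greedy at an interior point is greedy on the whole piece.

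The residual $y-Tw^y(s)$ has slope at least $1-\beta$. Lower $y$ from $v(s)$ until this residual vanishes. The other residuals do not change. On each of the at most $n^2+1$ pieces, take one step to its greedy policy and one step across it. Both steps satisfy (2), since $J$ is affine and non-increasing along them. After all $n$ states have been treated, $J=0$. ∎

## 8 Conclusions

The program (1) can always be solved by descent, but no choice of directions and step-sizes avoids a worst case comparable to enumerating the policies. For $n\ge\log_2H$, the optimal number of steps is $n\sqrt{H\min(q,H)}$ up to logarithmic factors. Removing these factors, and finding the optimal polynomial for deterministic transitions, remain open.

## Appendix

### A. Proof for the upper bound

**Proof of Lemma 3.** Let $\gamma(s,a)=Tv_0(s)-Q_{v_0}(s,a)\ge0$, and write $\gamma_\mu(s)=\gamma(s,\mu(s))$. Subtracting $w_u^\mu-T_\mu w_u^\mu=(1-u)z$ from $v_0-T_\mu v_0=z+\gamma_\mu$ gives

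$$
w_u^\mu=v_0-(I-\beta P_\mu)^{-1}(\gamma_\mu+uz).
$$

The inverse matrix dominates $I$ entrywise and has row sums $H$. Hence $F_\mu(u)=F(0)-\alpha_\mu-\lambda_\mu u$, where

$$
\|\gamma_\mu\|_\infty\le\alpha_\mu\le nH\|\gamma_\mu\|_\infty,\qquad 0\le\lambda_\mu\le nH. \tag{7}
$$

Write $\alpha_i,\lambda_i$ for the coefficients of $\mu_i$, and note that $\alpha_0=0$.

Suppose $u_{i+1}<1$, and put $\Delta_i=\lambda_i-\lambda_{i+1}$ and $\rho_i=1-u_i/u_{i+1}\in(0,1]$. The affine function $F_{\mu_{i+1}}-F_{\mu_i}$ has slope $\Delta_i$. It is non-positive at $u_i$, and it equals $u_{i+1}/2$ at $u_{i+1}$ by the maximality of $u_{i+1}$. Therefore

$$
\Delta_i\rho_i\ge\tfrac12,\qquad \alpha_{i+1}\ge\alpha_i+\Delta_iu_i\ge u_i/2. \tag{8}
$$

In particular, $\lambda_i$ falls by at least $1/2$ each time. The policies $\mu_i$ are thus distinct, and the process stops with $m\le M$ and $m-1\le2nH$.

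For the last bound, we estimate $\sum_i\rho_i$. Let $1\le i\le m-2$. Since $F_{\mu_{i+1}}(u_{i+1})\ge F_{\mu_0}(u_{i+1})$, we have $\alpha_{i+1}\le nHu_{i+1}$. By (7) and (8), the number $\gamma=\|\gamma_{\mu_{i+1}}\|_\infty$ satisfies

$$
0<\frac{u_i}{2nH}\le\gamma\le nHu_{i+1}.
$$

Thus $[u_i,u_{i+1}]$ meets the interval $U_\gamma=[\gamma/(nH),\,2nH\gamma]$.

There are at most $nq$ possible values of $\gamma$. For each of them, at most two intervals $[u_i,u_{i+1}]$ meet $U_\gamma$ without lying inside it. Those that lie inside contribute at most $\log(2n^2H^2)$ to $\sum_i\rho_i$, because $\rho_i\le\log(u_{i+1}/u_i)$. Including $\rho_0=1$, we obtain

$$
\sum_{i=0}^{m-2}\rho_i\le1+nq\big(2+\log(2n^2H^2)\big)\le2nq\log(7nH).
$$

Finally, $\sum_i\Delta_i\le nH$. By (8) and the Cauchy–Schwarz inequality,

$$
\frac{m-1}{\sqrt2}\le\sum_{i=0}^{m-2}\sqrt{\Delta_i\rho_i}\le\sqrt{nH\cdot2nq\log(7nH)}.\qquad∎
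$$

### B. Proof for the matching lower bound

**Proof of Theorem 2(ii).** Assume first that $H\ge800q$. Let $k$ be the largest integer with $50q\,4^k\le H$, and let $L=\lfloor n/\log_2H\rfloor$. Then $k\ge2$, $2^k>\sqrt{H/(200q)}$ and $2k+4\le\log_2H$.

*The network.* Take two absorbing states $D$ and $E$, with rewards $0$ and $-(1-\beta)$, and write $u=v(D)-v(E)$. Attach $L$ modified ladders of height $k$. This uses $2+L(2k+2)\le n$ states.

Divide the windows $[3^{-h},3^{1-h}]$, $1\le h\le L(2q-1)$, among the ladders, giving each ladder $2q-1$ consecutive windows. For a fixed ladder, write its windows as $[2b_a/3,\,2b_a]$ for $1\le a\le2q-1$, where $b_{a+1}=3b_a$.

The bottom states of this ladder are no longer absorbing. They share actions $a=0,\dots,2q-1$, with the even ones available at $A_0$ and the odd ones at $B_0$. Action $a$ has reward $-\frac\beta{2q}(b_1+\dots+b_a)$. It leads to $D$ with probability $a/(2q)$ and to $E$ otherwise.

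For the other states, set

$$
\kappa_0=\frac\beta{4q},\qquad \epsilon_j=\frac{\kappa_{j-1}}{4+\kappa_{j-1}},\qquad\kappa_j=\beta\epsilon_j .
$$

The states $A_j$ and $B_j$, $j\ge1$, have reward $0$. With probability $\epsilon_j$, the state $A_j$ leads to $E$ and the state $B_j$ leads to $D$. With the remaining probability, they behave as in Section 4.

*The upper layers.* Since $\beta(1-\epsilon_j)=4\kappa_j/\kappa_{j-1}$, the identities (3) hold with $c_j=\kappa_ju$ whenever $u>0$, and $c_j\le c_{j-1}/4$. The recursion for $\kappa_j$ gives

$$
\frac1{\kappa_j}+\frac13\le\frac4\beta\Big(\frac1{\kappa_{j-1}}+\frac13\Big).
$$

As $\beta^{k+1}\ge1-(k+1)/H\ge1/2$, it follows that

$$
1/\kappa_k\le5q\,4^k\beta^{-k-1}\le H/5. \tag{9}
$$

*The bottom layer.* Let $Q_a$ be the $Q$-value of action $a$. Then

$$
Q_a-Q_{a-1}=\frac\beta{2q}(u-b_a),\qquad Q_{h+1}-Q_{h-1}=\frac\beta q(u-2b_h).
$$

For $u\in[2b_a/3,\,2b_a]$, the second expression is non-negative when $h<a$ and non-positive when $h\ge a$. The best actions of the two parities are therefore $a-1$ and $a$, and

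$$
Tv(A_0)-Tv(B_0)=c_0\,x(u),\qquad x(u)=2(-1)^a(1-b_a/u). \tag{10}
$$

The function $x$ maps this window monotonically onto $[-1,1]$.

*The count.* Start with $v(D)=v(E)=0$, with $v=Tv$ at all other states, and with a greedy policy. This point is feasible and has $J=1-\beta$ and $u=0$. At the optimum, $u=1$.

By Proposition 1(i), the polygon through any descent sequence is feasible and has $J\le1-\beta$. As in (5), the states $D$ and $E$ contribute at least $(1-\beta)(1-u)$ to $J$. Every other state therefore satisfies

$$
0\le v-Tv\le v-T_\pi v\le\delta:=(1-\beta)u .
$$

When $u$ lies in a window of a ladder, (9) gives $\delta\le c_k/5$ and (10) gives $|d_0-c_0x(u)|\le2\delta$. Lemma 2 thus applies to that ladder whenever $x(u)$ equals some $\xi_i$.

In each window, consider the first visits of $u$ to the $2^{k-1}+1$ points at which $x(u)\in\{\xi_1,\xi_2,\xi_4,\dots,\xi_{2^k}\}$. At these times, $\pi(A_k,+)$ alternates between at least $2/3$ and at most $1/3$. The polygon therefore has at least $2^{k-1}-1$ vertices strictly between the first and last of them. These time intervals are disjoint for different windows. Hence the number of steps is at least

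$$
L(2q-1)(2^{k-1}-1)\ \ge\ \frac{n}{2\log_2H}\cdot q\cdot\frac14\sqrt{\frac H{200q}}\ \ge\ \frac{n\sqrt{qH}}{120\log_2H}.
$$

For general $q$, apply this with $q'=\min(q,\lfloor H/800\rfloor)$. Since $H\ge1600$, we have $q'\ge2$ and $q'\ge\min(q,H)/1600$, which gives the stated bound. ∎
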